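# A Trichotomy for Consistent Multi-Label Classification Under Inexact Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent methods for partial and complementary multi-label learning are derived for one generation process at a time, and their guarantees concern an empirical minimizer that may be hard to find. We determine when consistent learning is possible and when it is tractable. Fix the number of labels and any finite set of linear constraints on the joint law of the true and candidate labels. Within these constraints, the process may depend arbitrarily on the instance. For linear scores with margin $\gamma$, we prove that the problem falls into exactly one of three classes: it is solvable in quasi-polynomial time; it needs only polynomially many examples but has statistical query complexity $\exp(\gamma^{-\Theta(1)})$; or it is unsolvable. A finite geometric test decides the class, for any metric. When labels are obtained by thresholding, the exponent in the middle class is always $1/2$, and every known transition matrix with distinct rows is tractable. Ranking with known marginal exclusion rates is exponentially hard, yet one additional random bit about the number of relevant labels makes it tractable.

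## 1 Introduction

A multi-label classifier assigns a set of relevant labels to each instance, and complete annotations of such sets are costly. Partial multi-label learning replaces them by candidate sets that contain the relevant labels (Xie & Huang, 2018). Complementary multi-label learning supplies labels known to be irrelevant (Gao et al., 2023). Following Wang et al. (2026), we treat both as multi-label classification under *inexact supervision*.

The standard route to consistency is to rewrite the risk as an expectation over the observed data (Natarajan et al., 2013; van Rooyen & Williamson, 2018). Xie & Huang (2023) do this for class-conditional flips, and Gao et al. (2023) consider a uniformly drawn complementary label. Wang et al. (2026) require only that an irrelevant label $j$ is excluded with a constant probability $p_j$. They obtain estimators for the Hamming and ranking losses and leave instance-dependent processes and other metrics open. Their ranking estimator needs a symmetric, nonconvex loss, which raises a further question: can any efficient learner achieve its guarantee?

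Computational answers are known for particular noise models. For halfspaces with bounded instance-dependent (Massart) noise, error near the noise bound is efficiently attainable (Diakonikolas et al., 2019), while optimal error is superpolynomially hard (Chen et al., 2020; Diakonikolas & Kane, 2022; Diakonikolas et al., 2022). Without a margin, even a known multiclass noise matrix can cause hardness (Diakonikolas et al., 2025). We know of no earlier criterion that takes an arbitrary generation model and determines its complexity.

We give such a criterion. Table 1 shows its verdict on several processes.

**Table 1.** Classes for $q\ge2$ labels and the two models of Section 3.1. I: quasi-polynomial time. II: statistically easy but exponentially hard for statistical queries. III: impossible.

| What is known about the generation process | Hamming loss | Ranking loss |
|---|:-:|:-:|
| Independent exclusions with known rates (Xie & Huang, 2023) | I | I |
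| Known marginal rates $0<p_j<1$ (Wang et al., 2026) | I | II |
| The same, with one random bit about the label count | I | I |
| One uniform complementary label (Gao et al., 2023) | I | II |
| Any known transition matrix with distinct rows | I | depends on the matrix |
| Instance-dependent rates in $[p,p']$, $0<p<p'\le1$ | II | III |

The paper makes three contributions.

- We prove a trichotomy for all polyhedral generation models and all metrics (Theorem 1). It also applies to other forms of weak supervision with finitely many possible annotations.
- We give one training procedure that attains all of our running-time bounds. It uses the generation model only in a final lookup table.
- We find the exact exponent for thresholded labels (Theorem 2). For ranking, we show that the constant discarded in risk rewriting can separate tractable from intractable learning (Corollaries 1 and 2).

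## 2 Preliminaries

We first describe the predictors and then the information available to the learner.

### 2.1 Multi-Label Classification

Let $\mathcal Y=\{1,\dots,q\}$. An instance $x$ lies in the unit ball of $\mathbb R^d$ and has relevant label set $Y\subseteq\mathcal Y$, with indicator vector $y$. A metric consists of a finite set $\mathcal A$ of predictions and a loss $\ell(a,Y)\in[0,1]$. For the Hamming loss, $\mathcal A=2^{\mathcal Y}$. For the ranking loss, $\mathcal A$ is the set of orderings, and $\ell$ is the fraction of the $\binom q2$ pairs in which an irrelevant label precedes a relevant one.

Scores are linear: $g_j(x)=\langle w_j,x\rangle$ with $\|w_j\|\le1$. Fix linear forms $\lambda_1,\dots,\lambda_m$ on $\mathbb R^q$, each with coefficients of absolute sum at most one, and put
$$z_i(x)=\lambda_i(g(x)),\qquad \sigma(x)=\operatorname{sign} z(x).$$
A *cell* is a vector in $\{\pm1\}^m$ that equals $(\operatorname{sign}\lambda_i(g))_i$ for some $g\in\mathbb R^q$. The first-order strategy uses the forms $g_j$, whose cells are label sets. The second-order strategy uses the forms $(g_j-g_k)/2$ for $j<k$, whose cells are orderings.

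### 2.2 Learning Under Inexact Supervision

The learner observes $(x,S)$, where $S\supseteq Y$ is a candidate set with indicator vector $s$. The theorems do not use this inclusion, so $S$ may be any annotation with $D$ possible values. We encode it by a one-hot vector $o$ in the simplex $\Delta\subset\mathbb R^D$.

A learner outputs a possibly randomized prediction rule. It has *accuracy* $\varepsilon$ if its expected risk exceeds the Bayes risk by at most $\varepsilon$ on every distribution under consideration.

A *statistical query* (SQ) learner (Kearns, 1998) receives expectations of functions $\varphi(x,S)\in[-1,1]$ of its choice, up to an additive tolerance. Its complexity is the larger of the number of queries and the inverse tolerance.

Throughout, $0<\gamma,\varepsilon\le1/4$. **Constants may depend on the model, including $q$, but not on $d$, $\gamma$ or $\varepsilon$.** Running time counts arithmetic operations.

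## 3 Methodology

This section defines generation models, states the trichotomy, and specializes it to the two strategies.

### 3.1 Data Generation Process

**Definition 1.** A *model* consists of a metric, a nonempty set $\Sigma$ of cells, and for each $\sigma\in\Sigma$ a nonempty polytope $\mathcal J_\sigma$ of joint laws of $(Y,S)$ that share a Bayes-optimal prediction. A distribution is *$\gamma$-admissible* if there are linear scores such that, almost surely, $|z_i(x)|\ge\gamma$ for all $i$, $\sigma(x)\in\Sigma$, and the conditional law $J_x$ of $(Y,S)$ lies in $\mathcal J_{\sigma(x)}$.

Thus the Bayes prediction is determined by linear scores, and the map $x\mapsto J_x$ is otherwise arbitrary. For a joint law $J$, let $\nu(J)\in\Delta$ be the law of $S$, and write
$$K_\sigma=\nu(\mathcal J_\sigma),\qquad \operatorname{reg}_a(J)=\mathbb E_J\,\ell(a,Y)-\min_{a'}\mathbb E_J\,\ell(a',Y).$$
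The regret $\operatorname{reg}_a$ is linear on each $\mathcal J_\sigma$.

Assumptions on generation usually define a polytope of joint laws. That of Wang et al. (2026) is
$$J(Y\subseteq S)=1,\qquad J(s_j=0)=p_j\,J(y_j=0)\quad(j\in\mathcal Y).\tag{1}$$
Given the law of $S$, knowing $p_j$ is equivalent to knowing the class prior, which their estimators use. Any such polytope yields two models with zero Bayes risk:

- In the *threshold model*, $Y=\{j:g_j(x)>0\}$.
- In the *ranking model*, $Y$ is a top segment of the ordering given by $g(x)$. Its length may be random and may depend on $x$.

Cells with no compatible law are omitted. Definition 1 also allows models with positive Bayes risk.

### 3.2 The Trichotomy

For $\mu\in K_\sigma$, let
$$V_\sigma(\mu)=\{e\in\mathbb R^D:\ \mu\pm te\in K_\sigma\text{ for some }t>0\}.$$
This is the direction space of the face of $K_\sigma$ that has $\mu$ in its relative interior.

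**Definition 2.** For $\nu\in\mathbb R^D$, put $L_0=\{0\}$ and
$$L_{i+1}=\operatorname{span}\bigcup\big\{V_\sigma(\mu):\ \sigma\in\Sigma,\ \mu\in K_\sigma\cap(\nu+L_i)\big\}.$$
These subspaces increase and stabilize at some $L$. The *closure* of $\nu$ is $\operatorname{cl}(\nu)=\nu+L$.

A set $A\subseteq\mathbb R^D$ is *decisive* if a single prediction $a$ has $\operatorname{reg}_a(J)=0$ for all $J\in\bigcup_\sigma\mathcal J_\sigma$ with $\nu(J)\in A$.

A model is in **class I** if every closure is decisive. It is in **class II** if every singleton is decisive but some closure is not. It is in **class III** otherwise.

**Theorem 1.** *Fix a model and consider its $\gamma$-admissible distributions.*

1. *In class I, accuracy $\varepsilon$ is attainable in time $d\cdot(1/\varepsilon)^{\log^{O(1)}(1/\gamma)}$.*
2. *In class II, accuracy $\varepsilon$ is attainable from $O(d\log(1/\gamma)/\varepsilon^4)$ examples. It is also attainable, with more examples, in time $d\cdot(1/\varepsilon)^{O(1/\gamma)}$. However, there are $c,\kappa>0$ such that, for all small $\gamma$, accuracy $c\gamma^{1/4}$ in dimension $O(1/\gamma)$ requires SQ complexity $\exp(c\gamma^{-\kappa})$.*
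3. *In class III, there is $c>0$ such that accuracy $c$ is unattainable at margin $c$ in constant dimension, even given the exact law of $(x,S)$.*

*The lower bounds hold even if the learner knows the marginal law of $Y$. The time bounds also bound SQ complexity after their exponents are multiplied by $O(\log(d+1))$.*

Appendices B.1–B.6 contain the proof. The closure has a simple meaning. Suppose that annotations in some region look like independent draws from $\nu$. If the process is free to move along $\pm e$, it can hide a small subregion with law $\nu+e$ by spreading a slight correction over the rest. A hidden subregion can hide further ones, and several can cooperate. The theorem shows that this is the only obstacle to quasi-polynomial learning.

Cooperation means that the class cannot be found by examining pairs of cells. In planar coordinates, let $K_1$ and $K_2$ be segments of the two axes centered at the origin, and let $K_3=\{(1,1)\}$. Suppose that cells 1 and 2 require one prediction and cell 3 another. Any two of these cells form a class I model. All three form a class II model, because the closure of the origin is the whole plane.

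The test is finite. The closure of a point of $\bigcup_\sigma K_\sigma$ depends only on the faces whose relative interiors contain it. Class III means that, for some choice of cells $\sigma_a$, the linear system "$J_a\in\mathcal J_{\sigma_a}$, $\operatorname{reg}_a(J_a)>0$, all $\nu(J_a)$ equal" is feasible.

Several ingredients of the proof are established techniques. Algorithm 1 adapts calibrated forecasting and multicalibration (Foster & Vohra, 1998; Vovk et al., 2005; Hébert-Johnson et al., 2018). It decodes after training, as omnipredictors do (Gopalan et al., 2022), and uses the kernel of Shalev-Shwartz et al. (2011). The polynomials come from Newman (1964), Beigel et al. (1995) and Klivans & Servedio (2008). A single block of our hard instance is a variant of the hidden-direction constructions of Diakonikolas & Kane (2022) and Tiegel (2024). The new parts are the closure, the certificates obtained from it, and the tree construction that turns every indecisive closure into a hard instance.

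### 3.3 First-Order Strategy

In a threshold model, cells are label sets, so we write $K_Y$. Here pairs of cells do determine the class, and the bounds are sharper.

**Theorem 2.** *Consider a threshold model with $\mathcal A=2^{\mathcal Y}$ and a loss that vanishes exactly when $a=Y$.*

1. *It is in class I if and only if $K_Y\cap\operatorname{aff}K_{Y'}=\emptyset$ for all $Y\ne Y'$. Time $d\cdot(1/\gamma)^{O(\log(1/\gamma))}\varepsilon^{-O(1)}$ then suffices.*
2. *It is in class III if and only if $K_Y\cap K_{Y'}\ne\emptyset$ for some $Y\ne Y'$.*
3. *In class II, time $d\cdot\exp\big(O(\gamma^{-1/2}(\log^2(1/\gamma)+\log(1/\varepsilon)))\big)$ suffices, and the lower bound of Theorem 1 holds with $\kappa=1/2$.*

The proof is in Appendix B.7. The theorem covers the Hamming, subset, F-measure and Jaccard losses. For a known transition matrix each $K_Y$ is a point, so distinct rows suffice and no invertibility is needed.

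### 3.4 Second-Order Strategy

Say that the risk is *rewritable up to a constant* if there are affine functions $\phi_a$ with
$$\mathbb E_J\,\ell(a,Y)=\phi_a(\nu(J))+C(J)\qquad\text{for all }a\in\mathcal A,\ J\in\textstyle\bigcup_\sigma\mathcal J_\sigma,$$
where $C(J)$ does not depend on $a$. It is *exactly rewritable* if one can take $C=0$. The two notions give the same minimizers, but their computational consequences differ.

**Corollary 1.** *If the risk is rewritable up to a constant, the model is in class I or II. If it is exactly rewritable and every law in the model has zero Bayes risk, the model is in class I.*

Under (1), the ranking loss satisfies
$$\binom q2\,\mathbb E_J\,\ell(a,Y)=\sum_{j\text{ precedes }k\text{ in }a}\frac{J(s_j=0)}{p_j}-\mathbb E_J\binom{q-|Y|}{2}.\tag{2}$$
The last term is the conditional version of the constant that Wang et al. (2026, Theorem 4) discard.

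**Corollary 2.** *Let $q\ge2$ and $0<p_j<1$. The ranking model for (1) is in class II, and its lower bound holds with $\kappa=1/2$. It moves to class I if the annotation also includes a bit with conditional mean $\mathbb E_J\binom{q-|Y|}2/\binom q2$.*

Both corollaries are proved in Appendix B.8. The bit could report whether two distinct labels, drawn at random and not disclosed, are both irrelevant. Without it, no choice of surrogate loss or architecture gives an efficient SQ learner, even with exact class priors.

## 4 Case Studies

We now verify the rest of Table 1.

**Known rates.** Under (1), $J(y_j=0)=J(s_j=0)/p_j$, so the Hamming risk is exactly rewritable. With independent exclusions, $J(y_j=y_k=0)=J(s_j=s_k=0)/(p_jp_k)$, so the ranking risk is too. Corollary 1 applies in both cases.

**One uniform complementary label.** Here $Y\ne\mathcal Y$, and the annotation is uniform on $\mathcal Y\setminus Y$. These laws are distinct, so the threshold model is in class I.

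In the ranking model, $J(y_j>y_k)>0$ implies $y_j\ge y_k$ almost surely, and hence $\nu_j<\nu_k$. Sorting by increasing $\nu_j$ therefore has zero loss, so singletons are decisive. The $q$ proper top segments of an ordering $\sigma$ give affinely independent laws, so a relative interior point of $K_\sigma$ has closure containing $\Delta$. This is not decisive, since no ordering suits both $Y=\{1\}$ and $Y=\{2\}$.

**Instance-dependent rates.** Replace the equality for label $j$ in (1) by $pJ(y_j=0)\le J(s_j=0)\le p'J(y_j=0)$.

In the threshold model, the $K_Y$ are disjoint, because $Y$ is the set of labels that are never excluded. The product law with exclusion rates $(0,p,\dots,p)$ lies in $K_{\{1\}}$. It is an affine combination of the product laws with rates $(p,p,\dots,p)$ and $(p',p,\dots,p)$, which lie in $K_\emptyset$. The class is therefore II.

In the ranking model, let $Y=\{1\}$ with probability $1-p/p'$ and $Y=\emptyset$ otherwise, with independent exclusions at rates $(p',p,\dots,p)$. The annotation has the product law with all rates $p$. Exchanging labels 1 and 2 preserves this law, so the class is III.

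## 5 Conclusion

For linear scores with a margin, one geometric criterion determines whether learning under inexact supervision is tractable, exponentially hard, or impossible.

The result has several limits. It treats $q$ as fixed, and its constants can grow rapidly with $q$. Hardness is proved for SQ learners at inverse-polynomial accuracy. The upper bounds for ranking require a margin between every pair of scores. We have not determined the class II exponent beyond threshold models. Finally, making all of class I polynomial would give a polynomial-time algorithm for intersections of two halfspaces with a margin, since that problem with clean labels is a class I model. We know of no such algorithm.

## A Details of the Algorithm

Let $\Phi(x)=(2^{-(k+1)/2}x^{\otimes k})_{k\ge0}$, an element of a Hilbert space $\mathcal H$. Then $\langle\Phi(x),\Phi(x')\rangle=1/(2-\langle x,x'\rangle)$ and $\|\Phi(x)\|\le1$. For $F\in\mathcal H^D$, write $F(x)\in\mathbb R^D$ for its inner products with $\Phi(x)$.

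Given an integer $T$, let $\Gamma=\Delta\cap T^{-1}\mathbb Z^D$. Partition $\Delta$ into $O(\sqrt T)$ bins of diameter $O(T^{-1/(2D)})$. Let $b(v)$ be the bin of $v$, and choose a point $v_b$ in each bin $b$.

**Algorithm 1 (calibrate, then decode).** Start with $R=(R_b)_b=0$, where $R_b\in\mathcal H^D$. For $t=1,\dots,T$:

1. Define $\pi_t(\cdot\mid x)$ as a distribution $\pi$ on $\Gamma$ minimizing
$$\max_{o}\sum_{v\in\Gamma}\pi(v)\,\langle R_{b(v)}(x),o-v\rangle.\tag{3}$$
2. From $T$ fresh examples, compute the empirical estimate $\hat U_t$ of
$$U_t=\Big(\mathbb E\sum_{v\in\Gamma\cap b}\pi_t(v\mid x)\,\Phi(x)\otimes(o-v)\Big)_b.$$
3. Set $R\leftarrow R+\hat U_t$.

To predict at $x$, draw $t$ uniformly, draw $v\sim\pi_t(\cdot\mid x)$, and output $a(v_{b(v)})$. The lookup table $a(\cdot)$ is supplied by the certificates below.

Problem (3) is a linear program of size $T^{O(1)}$. By the kernel formula, the total time is $dT^{O(1)}$.

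## B Proofs

We may assume that $\varepsilon$ is below a small constant. We use three published facts.

- **F1** (Hoffman, 1952). For fixed polyhedra $G_1,\dots,G_k$ with a common point, there is $C$ with $\operatorname{dist}(v,\bigcap_i G_i)\le C\max_i\operatorname{dist}(v,G_i)$ for all $v$. If they have no common point, the maximum is bounded away from zero on every compact set, by continuity.
- **F2** (see Diakonikolas et al., 2010). There is a polynomial $H$ of degree $O(\gamma^{-1}\log(1/\delta))$, bounded by a constant on $[-1,1]$, with $|H(z)-\mathbb I(z>0)|\le\delta$ for $\gamma\le|z|\le1$.
- **F3** (Freund & Schapire, 1997). With $N$ experts, gains in $[-1,1]$ and $T$ rounds, the average gain of Hedge is at least that of every expert minus $O(\sqrt{(\log N)/T})$.

### B.1 From Certificates to Learning

The *weight* of a polynomial is the sum of $2^{\text{degree}}|\text{coefficient}|$ over its monomials. For a polynomial map, we also sum over coordinates. Weight is submultiplicative. A bounded polynomial of degree $k$ on $[-1,1]$ has weight $e^{O(k)}$, because its Chebyshev coefficients are bounded and the Chebyshev polynomial $\mathsf T_j$ has weight at most $5^j$.

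Let $Z_\sigma=\{z:\gamma\le\sigma_iz_i\le1\text{ for all }i\}$. A *$(B,\varepsilon)$-certificate* for $v\in\Delta$ is a prediction $a(v)$ and a polynomial map $P_v:\mathbb R^m\to\mathbb R^D$, of weight at most $B$ and degree $O(\log B)$, such that
$$\operatorname{reg}_{a(v)}(J)\le\langle P_v(z),\nu(J)-v\rangle+\varepsilon\qquad(\sigma\in\Sigma,\ J\in\mathcal J_\sigma,\ z\in Z_\sigma).\tag{4}$$

**Lemma 1.** *If every $v\in\Delta$ has a $(B,\varepsilon)$-certificate, Algorithm 1 has accuracy $2\varepsilon$ for some $T=(B/\varepsilon)^{O(1)}$. It has an SQ implementation of complexity $(d+1)^{O(\log B)}\varepsilon^{-O(1)}$.*

*Proof.* Against a mixed strategy for $o$ with mean $\nu$, the grid point nearest to $\nu$ gives payoff at most $\|R\|\sqrt D/T$ in (3). By the minimax theorem, this bounds the value of (3). Hence $\langle R,U_t\rangle\le\|R\|\sqrt D/T$.

Given the past, $\mathbb E\|\hat U_t-U_t\|^2\le2/T$, and $\|\hat U_t\|=O(1)$. Let $M^2$ be the largest value of $\mathbb E\|R\|^2$ during the run. Expanding $\|R+\hat U_t\|^2$ and summing over rounds gives $M^2\le O(\sqrt T)M+O(T)$, so $M=O(\sqrt T)$. Thus $\bar U=T^{-1}\sum_tU_t$ satisfies $\mathbb E\|\bar U\|=O(T^{-1/2})$. By Cauchy–Schwarz, $\mathbb E\sum_b\|\bar U_b\|=O(T^{-1/4})$.

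Each $z_i(x)$ is linear in $x$ with norm at most one. Therefore $x\mapsto P_{v_b}(z(x))$ is represented in $\mathcal H^D$ with norm at most $\sqrt2B$. Apply (4) with $\nu(J_x)=\mathbb E[o\mid x]$, and write $o-v_b=(o-v)+(v-v_b)$. The expected excess risk is at most
$$\varepsilon+\sqrt2B\,\mathbb E\sum_b\|\bar U_b\|+O(BT^{-1/(2D)}),$$
which proves the first claim.

For the second, truncate $\Phi$ at the degree of the certificates. Query each coordinate of $U_t$, with tolerance small enough that the total squared error is at most $2/T$. The analysis did not use unbiasedness, so it still applies. ∎

### B.2 Selecting a Direction in Each Cell

**Lemma 2.** *Let $0<\rho\le1/2$ and $\|u_\sigma\|\le1$ for $\sigma\in\Sigma$. There is a polynomial map $P$ with values in $\operatorname{span}\{u_\sigma\}$, degree $O(\log(1/\rho)\log(1/\gamma))$ and weight $\rho^{-O(\log^2(1/\gamma))}$, such that on each $Z_\sigma$,*
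$$P(z)=\Lambda(z)\,(u_\sigma+\xi(z)),\qquad\Lambda(z)\ge2/\rho,\qquad\|\xi(z)\|\le\rho/6.$$
*In particular, $\langle u_\sigma,e\rangle\ge\rho$ and $\|e\|\le3$ imply $\langle P(z),e\rangle\ge1$ on $Z_\sigma$.*

*Proof.* Let $N(t)=\prod_{i=0}^{\lceil\log_2(1/\gamma)\rceil}(1+2^it)^{2k}$. For $t\in[\gamma,1]$, we have $N(t)\ge1$. Every ratio $|1-2^it|/(1+2^it)$ is at most one. One of them is at most $1/3$, since some $2^it$ lies in $[1,2]$. Hence $0\le N(-t)\le9^{-k}N(t)$.

Put $Q_\sigma(z)=\prod_iN(\sigma_iz_i)$. On $Z_\sigma$, we have $Q_\sigma\ge1$ and
$$\sum_{\sigma'\ne\sigma}Q_{\sigma'}\le\big((1+9^{-k})^m-1\big)Q_\sigma\le\frac\rho6\,Q_\sigma$$
for a suitable $k=O(\log(1/\rho))$. Take $P=(2/\rho)\sum_\sigma Q_\sigma u_\sigma$. The weight bound follows because $1+2^it$ has weight $1+2^{i+1}$. ∎

### B.3 Proof of Theorem 1: Class I

**A property of closures.** Let $\operatorname{cl}(\nu)=\nu+L$. If this flat meets $K_\sigma$, then under orthogonal projection onto $L^\perp$, the image of $\nu$ is a vertex of the image of $K_\sigma$. Otherwise there would be $\mu_1,\mu_2\in K_\sigma$ with midpoint $\mu\in\nu+L$ and $\mu_1-\mu_2\notin L$. This is impossible, since $\mu_1-\mu_2\in V_\sigma(\mu)\subseteq L$.

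**Moving the forecast.** Closures vary discontinuously, so we first move $v$ to a well-separated point. Let $\mathcal G$ be the finite family of polyhedra $K_\sigma+L$, where $L$ is any sum of spaces $V_{\sigma'}(\mu)$, including the empty sum. For a large constant $C_1$, put
$$\rho_0=\varepsilon,\qquad\rho_{i+1}=\rho_i^{\,C_1\log^2(1/\gamma)}.$$
Fix $v\in\Delta$. By the pigeonhole principle, there is $i\le|\mathcal G|$ such that no member of $\mathcal G$ has distance from $v$ in $(\rho_{i+1},\rho_i]$. By F1, the members at distance at most $\rho_{i+1}$ have a common point $v'$ with $\|v'-v\|=O(\rho_{i+1})$. If there are no such members, take $v'=v$. Every member of $\mathcal G$ now either contains $v'$ or has distance at least $\rho_i/2$ from it.

**The certificate.** Write $A=\operatorname{cl}(v')=v'+L$, and let $a(v)$ witness that $A$ is decisive. For some constant $0<c\le1/2$, every cell has a vector $u_\sigma\in L^\perp$ of norm at most one such that
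$$\langle u_\sigma,\nu(J)-v'\rangle\ge c\rho_i\quad\text{for every vertex }J\text{ of }\mathcal J_\sigma\text{ with }\nu(J)\notin A.$$
Indeed, if $v'\notin K_\sigma+L$, take the unit vector from $v'$ toward the nearest point of $K_\sigma+L$. Otherwise the projection of $v'$ is a vertex of the projected polytope, and we take a vector exposing that vertex. There are only finitely many choices of $\sigma$, $L$ and vertex, so the gap in this case is at least a constant.

Apply Lemma 2 with $\rho=c\rho_i$. Let $z\in Z_\sigma$ and let $J$ be a vertex of $\mathcal J_\sigma$.

- If $\nu(J)\in A$, then $\operatorname{reg}_{a(v)}(J)=0$. Also $\langle P(z),\nu(J)-v'\rangle=0$, because $P(z)\in L^\perp$.
- If $\nu(J)\notin A$, the inner product is at least one and the regret is at most one.

By linearity, $\operatorname{reg}_{a(v)}(J)\le\langle P(z),\nu(J)-v'\rangle$ throughout $\mathcal J_\sigma$. Replacing $v'$ by $v$ costs at most $\rho_i^{-O(\log^2(1/\gamma))}\rho_{i+1}$, which is at most $\varepsilon$ for large $C_1$. This gives (4) with
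$$B=1/\rho_{|\mathcal G|+1}=(1/\varepsilon)^{\log^{O(1)}(1/\gamma)},$$
and Lemma 1 applies. ∎

### B.4 Proof of Theorem 1: Upper Bounds in Class II

We claim that, for a constant $C$, all small $\delta$ and every $v\in\Delta$, some prediction $a(v)$ has regret at most $C\delta$ on all $J\in\bigcup_\sigma\mathcal J_\sigma$ with $\|\nu(J)-v\|\le\delta$.

Suppose not, and choose a violating $J_a\in\mathcal J_{\sigma_a}$ for each $a$. The tuple $(J_a)_a$ lies in $\prod_a\mathcal J_{\sigma_a}$. It is within $O(\delta)$ of the subspace on which all $\nu(J_a)$ agree. By F1, it is within $O(\delta)$ of a tuple $(J'_a)_a$ in both sets. For large $C$, every $\operatorname{reg}_a(J'_a)$ is positive, so their common annotation law is not decisive. This contradiction proves the claim.

Regrets are at most one, so $\operatorname{reg}_{a(v)}(J)\le C\delta+\|\nu(J)-v\|/\delta$ for all $J$ in the model. The minimax theorem on $\mathcal J_\sigma$ then gives $u_{\sigma,v}$ of norm at most $1/\delta$ with
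$$\operatorname{reg}_{a(v)}(J)\le C\delta+\langle u_{\sigma,v},\nu(J)-v\rangle\qquad(J\in\mathcal J_\sigma).\tag{5}$$

**Time.** Take $H$ from F2 with error $\delta^2$, and put $P_v(z)=\sum_\sigma u_{\sigma,v}\prod_iH(\sigma_iz_i)$. On $Z_\sigma$ it is within $O(\delta)$ of $u_{\sigma,v}$. For $\delta=\Theta(\varepsilon)$, it is a certificate with $B=(1/\varepsilon)^{O(1/\gamma)}$.

**Examples.** Take a $(\gamma/2)$-net of the unit ball of size at most $(6/\gamma)^d$. Treat each $q$-tuple $W$ of net points as an expert, with cell map $\sigma_W$. By the margin condition, some expert has $\sigma_W(x)=\sigma(x)$ almost surely. Set $u_{\sigma,v}=0$ for $\sigma\notin\Sigma$.

Run Hedge with one example per round. Choose $\pi_t$ by (3), replacing $R_{b(v)}(x)$ with the Hedge average of $u_{\sigma_W(x),v}$. Give expert $W$ the gain
$$\sum_v\pi_t(v\mid x_t)\,\langle u_{\sigma_W(x_t),v},o_t-v\rangle,$$
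which is $O(1/\delta)$ in absolute value. The minimax argument of Lemma 1 bounds the gain of Hedge by $\sqrt D/(\delta T)$ in each round. By F3 and (5), predicting $a(v)$ with $t$ uniform and $v\sim\pi_t(\cdot\mid x)$ has expected excess risk
$$O\big(\delta+\delta^{-1}\sqrt{d\log(1/\gamma)/T}\big).$$
Taking $\delta=\Theta(\varepsilon)$ gives the sample bound. ∎

### B.5 Proof of Theorem 1: Lower Bound in Class II

Let $\operatorname{cl}(\nu)$ be indecisive. Then $\nu\in K_{\sigma_0}$ for some $\sigma_0$, since otherwise its closure is $\{\nu\}$, which is vacuously decisive. For each $a\in\mathcal A$, fix $J_a\in\mathcal J_{\sigma_a}$ with $\nu(J_a)\in\operatorname{cl}(\nu)$ and $\operatorname{reg}_a(J_a)>0$.

**Step 1: trees.** Every pair $(\sigma,\mu)$ with $\mu\in K_\sigma\cap\operatorname{cl}(\nu)$ is the root of a finite tree of the following kind. Each node $\alpha$ carries a cell $\sigma_\alpha$ and a point $\mu_\alpha\in K_{\sigma_\alpha}$. Each non-root node also carries a vector $e_\alpha\in V_{\sigma_\alpha}(\mu_\alpha)$. At every node,
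$$\mu_\alpha=\nu+\sum_{\alpha'\text{ child of }\alpha}e_{\alpha'}.\tag{6}$$
To see this, use induction on the least $i$ with $\mu\in\nu+L_i$. For $i=0$, take a single node. For $i>0$, Definition 2 writes $\mu-\nu$ as a finite sum of vectors from spaces $V_{\sigma'}(\mu')$ with $\mu'\in\nu+L_{i-1}$. Attach the trees of these pairs as children.

Fix such a tree for each $(\sigma_a,\nu(J_a))$, and let $r\ge1$ bound the number of edges in each. Choose $0<\eta\le1/8$ so small that $\mu_\alpha+te_\alpha\in K_{\sigma_\alpha}$ for all non-root nodes and all $|t|\le4\eta$. Step 4 imposes one more upper bound on $\eta$.

**Step 2: one block.** Let $[t]$ be the integer nearest to $t$, and define
$$\chi(t)=\mathbb I(|t-[t]|\le\eta),\qquad\psi(t)=\frac1{1-2\eta}\int_\eta^{1-\eta}e^{2\pi\mathrm i\omega[t]}\,d\omega.$$
If $[t]=0$, then $\psi(t)=1$. Otherwise $\psi(t)=-\sin(2\pi\eta[t])/(\pi[t](1-2\eta))$, so $|\psi(t)|\le4\eta$.

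**Lemma 3.** *There is $c>0$ with the following property for large $n$. Let $h\in\{\chi-2\eta,\ \chi\psi\}$ and $\varphi:\mathbb R^n\to[-1,1]$. For a standard Gaussian $\zeta$ and a uniform unit vector $\theta$,*
$$\Pr_\theta\Big(\big|\mathbb E_\zeta\,\varphi(\zeta)\,h(\sqrt n\langle\theta,\zeta\rangle)\big|>e^{-cn}\Big)\le e^{-cn}.$$

*Proof.* The function $\chi-2\eta$ is 1-periodic with mean zero. The function $\chi(t)e^{2\pi\mathrm i\omega[t]}$ is $e^{2\pi\mathrm i\omega t}$ times a 1-periodic function bounded by one. So $h$ is an average of Fourier series, each with coefficients bounded by one and frequencies in a translate of $\mathbb Z$, none of them in $(-\eta,\eta)$. These series converge in Gaussian $L^2$, because a Gaussian reduced modulo one has bounded density.

Write $h_\theta=h(\sqrt n\langle\theta,\zeta\rangle)$. If $|\langle\theta,\theta'\rangle|\le1/2$, then
$$\mathbb E\,e^{2\pi\mathrm i\sqrt n\langle\omega\theta-\omega'\theta',\zeta\rangle}=e^{-2\pi^2n\|\omega\theta-\omega'\theta'\|^2}\le e^{-\pi^2n(\omega^2+\omega'^2)}.$$
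Summing over frequencies gives $|\mathbb E\,h_\theta h_{\theta'}|\le\delta:=e^{-\eta^2n}$ for large $n$.

We finish with the counting argument of Blum et al. (1994). Hoeffding's inequality for random sign vectors gives $\lfloor e^{n/16}\rfloor$ unit vectors with pairwise inner products in $[-1/2,1/2]$. Suppose $k\ge1$ of them have $|\mathbb E\,\varphi h_\theta|>\sqrt{2\delta}$. Cauchy–Schwarz, applied to the signed sum of these $h_\theta$, gives $2\delta k^2\le k+\delta k^2$. Hence $k\le1/\delta\le e^{n/64}$. The same holds for every rotation of the family, and averaging over rotations proves the lemma. ∎

Let $\mathsf P_0$ be the Gaussian conditioned on $\|\zeta\|^2\le2n$, an event of probability at least $1/2$. With $t=\sqrt n\langle\theta,\zeta\rangle$, let $\mathsf P_\theta$ be $\mathsf P_0$ conditioned on $\chi(t)=1$.

The number $\mathsf P_0(\chi(t)=1)$ does not depend on $\theta$. Lemma 3, applied to the indicator of the ball, shows that it is $2\eta+O(e^{-cn})$. Applying the lemma to $\varphi$ times that indicator shows that, for each fixed bounded $\varphi$,
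$$|\mathbb E_{\mathsf P_\theta}\varphi-\mathbb E_{\mathsf P_0}\varphi|+|\mathbb E_{\mathsf P_\theta}[\varphi\,\psi(t)]|=O(e^{-cn})\tag{7}$$
with probability at least $1-2e^{-cn}$ over $\theta$.

**Step 3: combining the blocks.** Identify $\mathcal A$ with a cyclic group. The secret consists of a uniform shift $a_0\in\mathcal A$ and independent uniform directions $\theta_1,\dots,\theta_r$. To generate an instance, draw a uniform $\iota\in\mathcal A$ and independent $\zeta_i\sim\mathsf P_{\theta_i}$. Set
$$x=\mathbf 1_\iota\otimes\bigotimes_{i=1}^r\frac1{\sqrt2}\Big(1,\frac{\zeta_i\zeta_i^\top}{2n}\Big),\qquad t_i=\sqrt n\langle\theta_i,\zeta_i\rangle,$$
where $\mathbf 1_\iota$ is one-hot. Then $\|x\|\le1$, and the dimension is $O(n^{2r})$. Define the *pattern* $\beta(x)\in\{0,1\}^r$ by $\beta_i=\mathbb I([t_i]=0)$.

For this instance, use the tree of $a=\iota+a_0$, with its edges numbered by distinct elements of $\{1,\dots,r\}$. The *address* of a node is the pattern whose zeros are exactly the edges on its path from the root. Distinct nodes have distinct addresses.

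Let $\alpha(i)$ be the lower endpoint of edge $i$. Let $I_i(x)$ indicate that $\beta(x)$ is the address of one of the two endpoints of that edge. These addresses differ only in coordinate $i$, so $I_i$ depends on neither $\zeta_i$ nor $\theta_i$. Define
$$f(x)=\nu+\sum_{\text{edges }i}\psi(t_i)\,I_i(x)\,e_{\alpha(i)}.\tag{8}$$
There are three cases.

- If $\beta(x)$ is not an address, then $f(x)=\nu\in K_{\sigma_0}$.
- If it is the root's address, then $f(x)=\nu(J_a)\in K_{\sigma_a}$ by (6).
- If it is the address of another node $\alpha$, the edges to its children have $\psi=1$ and the edge to its parent has $|\psi|\le4\eta$. By (6), $f(x)=\mu_\alpha+te_\alpha\in K_{\sigma_\alpha}$ for some $|t|\le4\eta$.

Thus each pattern $\beta$ has a cell $\sigma[a,\beta]$ whose polytope contains $f(x)$. Choose $J_x\in\mathcal J_{\sigma[a,\beta(x)]}$ with $\nu(J_x)=f(x)$, as a function of $a$ and $(|[t_i]|)_i$ alone, taking $J_x=J_a$ at the root. The law of these variables does not depend on the secret. Neither, therefore, does the law of $Y$.

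**Step 4: the margin.** For each cell, choose $g^\sigma\in\mathbb R^q$ with $\sigma_i\lambda_i(g^\sigma)\ge1$ for all $i$. Put
$$g(x)=\sum_{\beta\in\{0,1\}^r}\Big(\prod_{i:\beta_i=1}\eta\prod_{i:\beta_i=0}t_i^2\Big)\,g^{\sigma[a,\beta]}.$$
If $\beta_i(x)=1$, then $t_i^2\le\eta^2$. Otherwise $t_i^2\ge1/2$. So the coefficient of the true pattern is at least $\eta^r$, and the other coefficients sum to at most $(1+2\eta)^r-1$ times it. For small $\eta$, the forms $\lambda_i(g(x))$ therefore have signs $\sigma[a,\beta(x)]$ and magnitude at least $\eta^r/2$.

Since $t_i^2=2n^2\langle\theta_i\theta_i^\top,\zeta_i\zeta_i^\top/(2n)\rangle$, each $g_j$ is linear in $x$ with norm $O(n^{2r})$. After rescaling, the distribution is $\gamma$-admissible for a choice of $n=\Theta(\gamma^{-1/(2r)})$. The dimension is then $O(1/\gamma)$.

**Step 5: indistinguishability.** In the *null* distribution, draw each $\zeta_i$ from $\mathsf P_0$ and draw $S\sim\nu$ independently. View a query as a vector $\varphi(x)\in[-1,1]^D$. By (8), its true expectation is
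$$\mathbb E\langle\varphi(x),\nu\rangle+\sum_{i=1}^r\mathbb E\big[\psi(t_i)\,I_i(x)\,\langle\varphi(x),e_{\alpha(i)}\rangle\big],$$
where unused edges contribute zero.

In the $i$-th summand, fix the secret except for $\theta_i$ and integrate out all variables except $\zeta_i$. What multiplies $\psi(t_i)$ is a bounded function of $\zeta_i$ that does not depend on $\theta_i$, so (7) applies. In the first term, replace $\mathsf P_{\theta_i}$ by $\mathsf P_0$ one block at a time, again using (7). Hence the true and null expectations differ by $O(e^{-cn})$, except with probability $O(e^{-cn})$ over the secret.

Consider a learner of complexity at most $e^{cn/2}$, and fix its internal randomness. Let $h_0$ be its output when every query receives its null value. The oracle returns the null value whenever that is a valid answer. A union bound over the null transcript shows that the output is $h_0$ with probability $1-O(e^{-cn/2})$.

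**Step 6: the error.** The rule $h_0$ does not depend on the secret. The density of $\mathsf P_\theta$ relative to $\mathsf P_0$ is at least $\mathbb I(|t|\le\eta)$. For each fixed $\zeta$ with $\|\zeta\|^2\le2n$, we have $\Pr_\theta(|t|\le\eta)=\Omega(n^{-1/2})$, since a coordinate of $\theta$ has density $\Theta(\sqrt n)$ on $[-1/n,1/n]$.

When all $|t_i|\le\eta$, the pattern is the root's address, so $J_x=J_{\iota+a_0}$. For each fixed $x$, the prediction $h_0(x)$ equals $\iota+a_0$ with probability $1/|\mathcal A|$ over $a_0$. Averaged over the secret, the excess risk of $h_0$ is therefore at least
$$\Omega(n^{-r/2})\cdot\frac{\min_a\operatorname{reg}_a(J_a)}{|\mathcal A|}=\Omega(\gamma^{1/4}).$$
Subtract the failure probability from Step 5 and average over the learner's randomness. Some secret then gives expected excess risk $\Omega(\gamma^{1/4})$, which proves the bound with $\kappa=1/(2r)$. ∎

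### B.6 Proof of Theorem 1: Class III

Let $\{\nu\}$ be indecisive. For each $a$, choose $J_a\in\mathcal J_{\sigma_a}$ with $\nu(J_a)=\nu$ and $\operatorname{reg}_a(J_a)>0$. Take $x=\mathbf 1_\iota$ with $\iota$ uniform, and let $J_x=J_{\iota+a_0}$ for a secret uniform shift $a_0$.

Scores at orthonormal points can be chosen separately, so the distribution has constant margin. Neither the law of $(x,S)$ nor that of $Y$ depends on $a_0$. Every learner therefore has average excess risk at least $\min_a\operatorname{reg}_a(J_a)/|\mathcal A|$. ∎

### B.7 Proof of Theorem 2

**The classes.** A set is decisive exactly when it meets at most one $K_Y$. This proves the criterion for class III. If the condition in part 1 holds and $\nu\in K_{Y'}$, induction in Definition 2 gives $\operatorname{cl}(\nu)\subseteq\operatorname{aff}K_{Y'}$, which is decisive.

Conversely, suppose $\mu\in K_Y\cap\operatorname{aff}K_{Y'}$ with $Y\ne Y'$. Take $\nu$ in the relative interior of $K_{Y'}$. Then $\mu-\nu\in V_{Y'}(\nu)$, so $\operatorname{cl}(\nu)$ meets both polytopes. In Appendix B.5, use the single node $(Y',\nu)$ for $a=Y$. For every other $a$, use the root $(Y,\mu)$ with the child $(Y',\nu)$. Thus $r=1$ and $\kappa=1/2$.

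For the upper bounds, fix $v\in\Delta$, let $K_{Y_0}$ be a nearest polytope, and set $a(v)=Y_0$.

**Class I.** Choose a constant $0<\rho\le1/2$ with $\operatorname{dist}(K_Y,\operatorname{aff}K_{Y'})\ge2\rho$ for all $Y\ne Y'$.

If $\operatorname{dist}(v,K_{Y_0})\ge\rho$, each $K_Y$ has a unit vector $u_Y$ with $\langle u_Y,\mu-v\rangle\ge\rho$ on $K_Y$. Lemma 2 then gives a certificate.

Otherwise let $L$ be the direction space of $\operatorname{aff}K_{Y_0}$. For $Y\ne Y_0$, we have $\operatorname{dist}(v,K_Y+L)\ge\rho$, so such a $u_Y$ exists in $L^\perp$. All vectors $\mu-v$ with $\mu\in K_{Y_0}$ have the same projection $e$ onto $L^\perp$. Set $u_{Y_0}=e/\|e\|$, or zero if $e=0$. The map from Lemma 2 makes $\langle P(z),\nu(J)-v\rangle$ nonnegative on the cell $Y_0$ and at least one on every other cell.

In both cases $B=\exp(O(\log^2(1/\gamma)))$, and Lemma 1 applies.

**Class II.** Choose a constant $0<\rho\le1/2$ so that the $K_Y$ have pairwise distance at least $2\rho$. Every $K_Y$ with $Y\ne Y_0$ is then at distance at least $\rho$ from $v$. With $u_{Y_0}=0$, Lemma 2 gives a map $P$ of weight at most $B_0=\exp(O(\log^2(1/\gamma)))$ such that $\langle P(z),\nu(J)-v\rangle\ge1$ on every cell other than $Y_0$.

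Let $\sigma^0$ be the sign vector of $Y_0$, and put
$$E(z)=\sum_{j=1}^q\Big(\frac{\mathsf T_k(1-\sigma^0_jz_j)}{\mathsf T_k(1+\gamma)}\Big)^2.$$
On every other cell, some $\sigma_j^0z_j\le-\gamma$, so $E\ge1$. On the cell $Y_0$,
$$0\le E\le q/\mathsf T_k(1+\gamma)^2\le4q(1+\sqrt{2\gamma})^{-2k}.$$
This is at most $\varepsilon/(2B_0)$ for some $k=O(\gamma^{-1/2}\log(B_0/\varepsilon))$. Hence $E\cdot P$ is a certificate with $B=e^{O(k)}B_0$, and Lemma 1 applies. ∎

### B.8 Proofs of Corollaries 1 and 2

**Corollary 1.** If the risk is rewritable up to a constant, a minimizer of $\phi_a(\nu)$ over $a$ is Bayes-optimal for every $J$ with $\nu(J)=\nu$. So every singleton is decisive.

Under the stronger hypothesis, $\phi_a(\nu(J))=\operatorname{reg}_a(J)$, so $\phi_a\ge0$ on every $K_\sigma$. Given $\nu\in\bigcup_\sigma K_\sigma$, choose $a$ with $\phi_a(\nu)=0$. If $\mu\in K_\sigma$ and $\phi_a(\mu)=0$, nonnegativity forces $\phi_a$ to be constant along $V_\sigma(\mu)$. By induction in Definition 2, $\phi_a$ vanishes on $\operatorname{cl}(\nu)$, which is therefore decisive. Points outside $\bigcup_\sigma K_\sigma$ have vacuously decisive closures. ∎

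**Corollary 2.** Equation (2) follows by summing $\mathbb I(y_j=0,y_k=1)=\mathbb I(y_j=0)-\mathbb I(y_j=y_k=0)$ over pairs in which $j$ precedes $k$. Corollary 1 therefore excludes class III. With the extra bit, (2) is an exact rewriting, which gives class I.

Without the bit, fix an ordering $\sigma$. Taking $Y=\emptyset$ shows that $K_\sigma$ contains every law with exclusion marginals $(p_j)_j$. One of these, the product law, has full support. Hence the direction space of $\operatorname{aff}K_\sigma$ contains every signed measure with zero total mass and zero marginals. The $q+1$ top segments of $\sigma$ give affinely independent vectors of marginals. Together, these facts imply $\operatorname{aff}K_\sigma\supseteq\Delta$.

For $\nu$ in the relative interior of $K_\sigma$, we therefore have $\Delta\subseteq\nu+V_\sigma(\nu)\subseteq\operatorname{cl}(\nu)$. This closure is indecisive, because no ordering has zero loss for both $Y=\{1\}$ and $Y=\{2\}$. Every tree in Appendix B.5 can be taken to have the single child $(\sigma,\nu)$. Thus $r=1$ and $\kappa=1/2$. ∎
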